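# From Generated Text Back to the Prompt: What Self-Attention Reveals and When It Forgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model conditions every token on its prompt, yet the prompt becomes a vanishing part of the context as generation proceeds. We study what the generated text retains of it, for the 1-layer self-attention model that Ildiz et al. (2024) identify with a *context-conditioned Markov chain* (CCMC). We first show that the entire infinite response can be simulated from the last prompt token and one Gamma variable per vocabulary item. This gives a sharp bound on prompt leakage that does not depend on the attention weights. We then determine when the prompt is eventually forgotten in total variation, assuming that the token frequencies converge with positive probability. Forgetting occurs exactly when the limit is deterministic, no token vanishes in it, and an explicit matrix has its spectrum in $\{\operatorname{Re}z\le-1/2\}$. As a consequence, *forgetting requires predictable text*: averaged over the vocabulary, the limiting next-token distributions have less than two bits of collision entropy, however large the vocabulary is. This is optimal up to a constant factor. Finally, we show that a positional bias toward early tokens can make the prompt exactly recoverable, at a sharp threshold.

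## 1 Introduction

Ildiz, Huang, Li, Rawat and Oymak (2024) show that a weight-tied self-attention layer samples text from a Markov chain whose transitions are reweighted by the token counts of the context. They use this to study how the attention weights can be learned from prompts and outputs. They also find that long generations can collapse onto a few tokens.

In this work, the weights are known and the prompt is hidden. Two effects compete. The attention paid to the prompt decays, so its direct influence vanishes. On the other hand, the tokens it has influenced stay in the context and pass that influence on. This leads to our question:

> **Q:** How much of the prompt can be read from the text that self-attention generates? Which heads eventually forget it, and what must their text look like?

Our contributions are as follows.

- **What the response reveals (Sec 3).** For every head, the infinite response is a post-processing of the last prompt token and Gamma-noised token counts. Strongly collapsing heads approach this bound. Two prompts can be told apart reliably if and only if the square roots of their counts are far apart.
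- **When the prompt is forgotten (Sec 4).** For heads whose token frequencies can converge, we give a necessary and sufficient condition. It covers the critical case and needs no nondegeneracy assumption. In particular, a collapsing head never forgets.
- **The price of forgetting (Sec 4.1).** A determinant identity turns this condition into a two-bit bound on next-token entropy. It also shows that a generic symmetric head with three or more tokens never forgets.
- **Positional encoding (Sec 5).** A weight-free leakage bound survives any recency bias. A primacy bias $s^{-\alpha}$ can expose the whole prompt, including its order. In the two-token example of Ildiz et al., with weak-token probability $p$, this happens exactly when $\alpha\ge p$.

## 2 Setup: CCMC and the Frozen Chain

**Notation.** The vocabulary is $[K]$ with $K\ge2$. We write $\Delta$ for the probability simplex, $\mathcal T$ for the zero-sum vectors in $\mathbb R^K$, $e_j$ for the standard basis, and $|\cdot|$ for the Euclidean norm. Squares and square roots of vectors are entrywise. The positive constants $c,C$ depend only on the head unless stated otherwise.

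**The model.** A *head* is a row-stochastic matrix $P=(p_{ij})$ with positive entries. For $m\in\Delta$, set
$$Q(m)_{ij}=\frac{p_{ij}m_j}{(Pm)_i},\qquad\text{so that}\qquad c\,m_j\le Q(m)_{ij}\le C\,m_j. \tag{1}$$
Given a token sequence $x_1,x_2,\dots$, let $N_t=\sum_{s\le t}e_{x_s}$ and $m_t=N_t/t$. Starting from a prompt $X=(x_1,\dots,x_L)$, the CCMC draws $x_{t+1}$ from row $x_t$ of $Q(m_t)$ for every $t\ge L$.

By Lemma 2.2 and Theorem 2.6 of Ildiz et al., these are exactly the processes generated by their self-attention layer. Row $i$ of $P$ is the softmax of the attention logits of query $i$.

The model can only emit tokens present in its context. Thus, as in their single-trajectory setting, *every prompt contains every token*. We write $N(X)$ for the counts of $X$, $\mathbb P_X$ for the law of the whole sequence, and $\mu_X$ for the law of the *response* $(x_t)_{t>L}$.

**The frozen chain.** By (1), $Q(m)$ has a unique stationary distribution $\pi(m)$, which is smooth on all of $\Delta$. Stationarity reads
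$$\pi_j(m)=m_jg_j(m),\qquad g_j(m):=\sum_i\frac{\pi_i(m)\,p_{ij}}{(Pm)_i}>0. \tag{2}$$
We call $v$ an *equilibrium* if $\pi(v)=v$. We then set $J=D\pi(v)-I$, acting on $\mathcal T$.

## 3 Prompt Recovery: How much does the response reveal?

For a count vector $n$, let $\Gamma_n$ be the law of independent variables $G_j\sim\mathrm{Gamma}(n_j,1)$, $j\in[K]$.

**Theorem 3.1.** *There is a randomized algorithm that receives only $P$, the last token of $X$, and one sample $G\sim\Gamma_{N(X)}$, and outputs an infinite sequence with law $\mu_X$. Hence, if $X,X'$ have the same last token and counts $n,n'$, then for every head*
$$\mathrm{TV}(\mu_X,\mu_{X'})\le \mathrm{TV}(\Gamma_n,\Gamma_{n'}),\qquad \mathrm{KL}(\mu_X\|\mu_{X'})\le\sum_{j}\frac{(n_j-n'_j)^2}{\min(n_j,n'_j)}. \tag{3}$$
*If $n_j=n'_j$ for at least one $j$, the supremum of $\mathrm{TV}(\mu_X,\mu_{X'})$ over heads equals $\mathrm{TV}(\Gamma_n,\Gamma_{n'})$.*

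The proof is in Appendix A. For example, suppose two prompts differ in one non-final position and both contain each token at least $k$ times. Then their infinite responses are within total variation $k^{-1/2}$, whatever the weights.

Conditioning on the first response token and applying (3) shows that all the laws $\mu_X$ are mutually absolutely continuous. Exact recovery is therefore impossible. The next result gives the resolution that can be achieved. Define
$$d(X,X')=\big|\sqrt{N(X)}-\sqrt{N(X')}\big|.$$

**Theorem 3.2.** *Fix a head, and consider a sequence of pairs $X,X'$, where the two prompts in each pair have the same length and last token. Then $\mathrm{TV}(\mu_X,\mu_{X'})\to1$ if and only if $d(X,X')\to\infty$.*

## 4 Forgetting: When does the prompt stop mattering?

We now consider a reader who misses the beginning of the response.

**Definition 4.1.** For prompts of equal length, let $\mathrm{mem}_t(X,X')$ be the total variation distance between the laws of $(x_s)_{s>t}$ under $\mathbb P_X$ and $\mathbb P_{X'}$. It is nonincreasing in $t$, and we denote its limit by $\mathrm{mem}(X,X')$. The head **forgets** if $\mathrm{mem}(X,X')=0$ for all such pairs.

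**Assumption 4.2.** For some prompt, $m_t$ converges with positive probability.

This holds whenever collapse onto one token has positive probability. It also holds when $P$ is reversible and has nonzero principal minors (Appendix B.5).

**Theorem 4.3.** *Suppose Assumption 4.2 holds. The head forgets if and only if there is an equilibrium $v$ such that*

1. *$m_t\to v$ almost surely from every prompt;*
2. *$v_j>0$ for every token $j$;*
3. *every eigenvalue of $J$ has real part at most $-1/2$.*

The proof is in Appendix B. In the coordinates $\sqrt{N_t}$, each doubling of the text adds noise of constant size, even for very rare tokens. If condition 2 or 3 fails, some difference between prompts grows geometrically in these coordinates and outruns the noise.

Conversely, under conditions 1–3, an almost undetectable change in the sampling steers the counts of two runs to within $o(\sqrt t)$ of each other. Theorem 3.1 then makes their futures indistinguishable.

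### 4.1 The Price of Forgetting

For self-attention, $J$ is determined by the transition matrix of the limiting text.

**Lemma 4.4.** *Let $v$ be an equilibrium with positive entries, let $Q=Q(v)$, and let $Q^*_{ij}=v_jQ_{ji}/v_i$ be its time reversal. Then $J$ is similar to*
$$(I-Q^*)^{-1}Q^*(I-Q),$$
*acting on functions with mean zero under $v$. In particular, $\det J=\det Q$.*

A stochastic matrix with a large determinant must have concentrated rows. We measure this by the average collision entropy
$$\bar H(Q)=-\frac1K\sum_i\log_2\sum_jQ_{ij}^2,$$
which can be as large as $\log_2K$ for a general stochastic matrix.

**Theorem 4.5 (Two-bit bound).** *If a head satisfies Assumption 4.2 and forgets, its limiting transition matrix $Q=Q(v)$ obeys*
$$|\det Q|\ge 2^{1-K}\qquad\text{and}\qquad \bar H(Q)\le 2-2/K.$$
*Conversely, for every $K\ge2$ there are such heads with $\bar H(Q)$ arbitrarily close to $\lfloor K/2\rfloor/K$.*

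Since $\max_jQ_{ij}\ge\sum_jQ_{ij}^2$, the most likely next token has probability above $1/4$ in geometric mean over the queries.

**Corollary 4.6.**

*(a) If, with positive probability, $m_t$ converges to a limit with a zero entry, the head does not forget.*

*(b) If $K\ge3$ and $P$ is reversible with nonzero principal minors, the head does not forget.*

*(c) Let $K=2$, $r=p_{12}/p_{11}$ and $s=p_{21}/p_{22}$. The head forgets if and only if $r,s>2$ and $(r-2)(s-2)\ge1$.*

Symmetric attention weights give a reversible $P$, so (b) covers generic symmetric heads.

Part (c) shows that forgetting is stronger than having a prompt-independent limit. For $r=s=2$, the frequencies tend to $(1/2,1/2)$ from every prompt, and the direct effect of the prompt on the next token is $O(1/t)$. Nevertheless, arbitrarily late text carries a nonvanishing amount of information about the prompt.

Our last result in this section does not need Assumption 4.2.

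**Proposition 4.7.**

*(a) If $\det P=0$, the head does not forget.*

*(b) If $p_{ij}\le\frac65p_{ik}$ for all $i,j,k$, then $\mathrm{mem}(X,X')\ge1-C/d(X,X')$ for all prompts of equal length.*

Thus, for small attention logits, the remote future resolves the prompt at the same scale as the whole response does in Theorem 3.2.

## 5 The Effect of Positional Encoding

Section 6 of Ildiz et al. shows that positional encoding rescales the contribution of each position. Applied at every length, their formula takes the form
$$\mathbb P(x_{t+1}=j\mid x_1,\dots,x_t)\ \propto\ b_t(j)\sum_{s\le t}\kappa_t(s)\mathbf 1(x_s=j), \tag{4}$$
where the positive weights $b_t(j)$ and $\kappa_t(s)$ may also depend on the query $x_t$.

**Theorem 5.1 (Recency bias).** *Suppose $\kappa_t(s)$ is nondecreasing in $s$. Let $X,X'$ differ only at position $s_0<L$, where they hold tokens $i$ and $j$. If these tokens occur $n_i,n_j\ge1$ times in the prompt after position $s_0$, then*
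$$\mathrm{KL}(\mu_X\|\mu_{X'})\le 1/n_i+1/n_j.$$

Now take $b_t(j)=p_{x_tj}$ and $\kappa_t(s)=\kappa_s$, where $\kappa_s\asymp s^{-\alpha}$ and $\alpha\ge0$. Fix $L\ge K$ and assume that $\kappa_1,\dots,\kappa_L$ have distinct subset sums, which is a generic condition. We call the prompt *recoverable* if one measurable function of the response equals $X$ almost surely under $\mu_X$, for every prompt $X$ of length $L$.

**Theorem 5.2 (Primacy bias).** *If $\alpha\ge1/2$, the prompt is recoverable for every head. If all rows of $P$ equal $(p_1,\dots,p_K)$ with $p_1\ge\dots\ge p_K$, it is recoverable if and only if*
$$\alpha\ge\frac{p_2}{p_1+p_2}.$$

Both proofs are in Appendix C. By Theorem 5.2, any $\alpha>0$ exposes the prompt for a head that collapses strongly enough. Collapse helps the reader because a rarely generated token does little to dilute its occurrences in the prompt.

## 6 Related Work

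**Long generations of attention models.** The CCMC and distribution collapse are due to Ildiz et al. (2024). Taimeskhanov and Garreau (2026) point out that the CCMC is the vertex-reinforced random walk of Pemantle (1992). They also prove a finite-time ODE approximation for transformers with a softmax output. Our Lemma B.2 is a counterpart in square-root coordinates, which stays informative for vanishing tokens.

Blumer et al. (2026) show that a high output temperature gives a limit independent of the prompt. Xu and Fang (2026) and Xiang (2026) prove that the influence of the context on hidden states or on the next token decays. These works allow richer architectures, but their conclusions do not decide Definition 4.1, as the example after Corollary 4.6 shows.

**Prompt inversion.** Morris et al. (2024) reconstruct prompts from next-token probabilities, and Nikolaou et al. (2025) do so from hidden states. Our reader sees only one sampled text.

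**Urns and reinforced processes.** The uniform head is Pólya's urn, whose boundary was described by Blackwell and Kendall (1964). The exponent $1/2$ is the classical threshold in limit theorems for linear urns (Freedman, 1965; Janson, 2004), and Freedman (1966) studies equivalence and singularity for Friedman urns. Theorem 4.3 concerns total variation for a nonlinear, query-dependent process, and includes boundary limits and critical Jordan blocks. We know of no earlier analogue of Theorem 4.5.

**Techniques.** The sampler in Theorem 3.1 adapts the continuous-time embedding of urns (Athreya and Karlin, 1968) and the mixed Poisson representation of the Yule process (Kendall, 1966). Averaging over the frozen chain goes back to Pemantle (1992) and Benaïm (1997). The Poisson equation and invariant cones are standard tools in stochastic approximation and dynamics. The steering step borrows the idea of null controllability with vanishing energy from Priola and Zabczyk (2003, 2004).

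## 7 Discussion

Without positional encoding, self-attention never reveals its prompt exactly. When its frequencies can converge, it loses all trace of the prompt only if it keeps every token in use and produces predictable text.

The main limitation is Assumption 4.2. For heads whose frequencies almost surely oscillate forever, we have only Proposition 4.7, and we do not know whether chaotic frequencies offer another way to forget. Condition 1 of Theorem 4.3 is also a global property, which we verify from the weights only for specific families. Other open directions are (1) the best constant in Theorem 4.5, which lies between $1/2$ and $2$ for large $K$, and (2) leakage bounds that are uniform in the weights for deeper models.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

The auxiliary clocks in the following lemma are needed only for Theorem 5.1. A Gamma variable of shape zero is identically zero.

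**Lemma A.1.** *Let $Z\sim\Gamma_n$, $\beta_k>0$, $\lambda_k\ge0$ and $S=\sum_k(\beta_kn_k+\lambda_k)>0$. Given $Z$, run independent Poisson clocks: for each $k$, a main clock with intensity $\beta_kZ_ke^{\beta_ku}$ at time $u$, and an auxiliary clock with intensity $\lambda_k$. Let $\tau$ be the time of the first ring, and set $Z'_k=Z_ke^{\beta_k\tau}$. Then:*

- *main clock $j$ rings first with probability $\beta_jn_j/S$, and given this, $Z'\sim\Gamma_{n+e_j}$;*
- *auxiliary clock $j$ rings first with probability $\lambda_j/S$, and given this, $Z'\sim\Gamma_n$.*

**Proof.** Let $\gamma_n$ be the density of the nonzero coordinates of $Z$. On the first event, $(Z,\tau)$ has density
$$\gamma_n(z)\,\beta_jz_je^{\beta_j\tau}\exp\Big(-\sum_kz_k(e^{\beta_k\tau}-1)-\tau\sum_k\lambda_k\Big).$$
The change of variables $z'_k=z_ke^{\beta_k\tau}$ turns this into
$$e^{-S\tau}\beta_jz'_j\,\gamma_n(z')=\beta_jn_je^{-S\tau}\gamma_{n+e_j}(z').$$
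On the second event, the same computation gives $\lambda_je^{-S\tau}\gamma_n(z')$. Integrating over $\tau$ proves both claims. ∎

**The algorithm.** Start from $Z=G$. At query $x_t$, apply Lemma A.1 with $\beta_k=p_{x_tk}$ and $\lambda=0$. Emit the index of the first clock to ring, and replace $Z$ by $Z'$. By induction, $Z\sim\Gamma_{N_t}$ given the text so far, and the next token has law $Q(m_t)_{x_t\cdot}$. The algorithm never uses the counts.

**The bounds.** By data processing, it suffices to compare the Gamma laws. For $a,b\ge1$,
$$\mathrm{KL}\big(\mathrm{Gamma}(a)\,\|\,\mathrm{Gamma}(b)\big)=\log\Gamma(b)-\log\Gamma(a)-(b-a)(\log\Gamma)'(a)\le\frac{(a-b)^2}{\min(a,b)},$$
since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$. This proves (3).

**Sharpness.** Suppose $n_1=n'_1$, and let every row of $P$ be proportional to $(1,\varepsilon,\dots,\varepsilon)$. The algorithm preserves $Z_j/Z_1^\varepsilon=G_j/G_1^\varepsilon$ for $j\ge2$.

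Let $S_{t,j}$ count token $j$ in the response up to time $t$. All counts tend to infinity (Lemma B.1), and $Z\sim\Gamma_{N_t}$ given the text. Hence $S_{t,j}/Z_j\to1$ in probability, and so $S_{t,j}/S_{t,1}^\varepsilon\to G_j/G_1^\varepsilon$ in probability.

Total variation is lower semicontinuous under weak convergence. Thus $\mathrm{TV}(\mu_X,\mu_{X'})$ is at least the distance between the two laws of $(G_j/G_1^\varepsilon)_{j\ge2}$. As $\varepsilon\to0$, the lower limit of this distance is at least the distance between the two laws of $(G_j)_{j\ge2}$, which is $\mathrm{TV}(\Gamma_n,\Gamma_{n'})$. ∎

### A.2 Proof of Theorem 3.2

Write $d_j=|\sqrt{n_j}-\sqrt{n'_j}|$. The $j$-th term in (3) is at most $d_j^2(2+d_j)^2$. If $d$ is bounded along a subsequence, then so is the KL divergence, and $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ stays away from $1$.

For the converse, note that $\sqrt{Q(m)_{i\cdot}}=D\sqrt m/|D\sqrt m|$ with $D=\mathrm{diag}(\sqrt{p_{i\cdot}})$. The map $z\mapsto Dz/|Dz|$ is a diffeomorphism of the unit sphere, so
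$$\big|\sqrt{Q(m)_{i\cdot}}-\sqrt{Q(m')_{i\cdot}}\big|\asymp\big|\sqrt m-\sqrt{m'}\big|. \tag{5}$$
Let $h_t$ be the left side for the two next-token laws at time $t$ along a common response.

Choose $j$ with $d_j^2\ge d^2/K$. Exchanging the prompts if needed, assume $n_j>n'_j$. Under $\mathbb P_X$, (5) gives
$$\sum_{t=L}^{2L-1}h_t^2\ge c\,\frac{(n_j-n'_j)^2}{N_{2L,j}}\ge c\,d^2\,\frac{n_j}{N_{2L,j}}.$$
By (1), $\mathbb E_XN_{2L,j}\le Cn_j$. So the sum tends to infinity in probability when $d\to\infty$.

Let $\rho$ be the likelihood ratio of $X'$ against $X$ on the first $L$ response tokens. The one-step Hellinger affinity is $1-h_t^2/2$, and successive conditioning gives $\mathbb E_X[\sqrt\rho\,\exp(\frac12\sum_t h_t^2)]\le1$. Hence $\rho\to0$ in probability, and $\mathrm{TV}\ge1-\mathbb E_X\min(1,\rho)\to1$. ∎

## B Proofs for Section 4

### B.1 Supplementary Lemmas

By (1), $Q(m)^\top$ contracts $\mathcal T$ in $\ell^1$ by a factor $1-c$. Therefore $\pi(m)$ and
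$$\phi(m,i):=\sum_{k\ge1}\big((Q(m)^k)_{i\cdot}-\pi(m)\big)\in\mathcal T$$
are rational functions of $m$ without poles on $\Delta$. The coordinate $\phi_j$ vanishes when $m_j=0$, so $|\phi_j(m,i)|\le Cm_j$. Set $\phi_t=\phi(m_t,x_t)$ and
$$\xi_{t+1}=e_{x_{t+1}}-\pi(m_t)+\phi(m_t,x_{t+1})-\phi(m_t,x_t).$$
These are bounded martingale differences, and $\mathbb E[\xi_{t+1,j}^2\mid x_1,\dots,x_t]\le Cm_{t,j}$. For every token sequence,
$$e_{x_{t+1}}=\pi(m_t)+\xi_{t+1}+\phi_t-\phi_{t+1}+O(1/t). \tag{6}$$
Averaging (6) shows that, almost surely, if $m_t$ converges then its limit is an equilibrium.

**Lemma B.1.** *Almost surely, $N_{t,j}\to\infty$ and $\log(N_{t,j}/N_{L,j})-\sum_{s=L}^{t-1}g_j(m_s)/s$ converges. The limit has $L^1$ norm at most $C$, uniformly over prompts.*

**Proof.** By (1),
$$\mathbb E\sum_s\frac1{sN_{s,j}}\le C\,\mathbb E\sum_s\frac{\mathbf 1(x_{s+1}=j)}{N_{s,j}^2}\le C\sum_{k\ge1}k^{-2}. \tag{7}$$
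In particular, $N_{t,j}\to\infty$.

Divide coordinate $j$ of (6) at time $s$ by $N_{s,j}$, and sum. The left side is $\log(N_{t,j}/N_{L,j})$ plus a convergent term in $[0,1]$. By (2), the drift is $\sum g_j(m_s)/s$. By (7), the martingale is bounded in $L^2$ and the remainder is absolutely summable in $L^1$. Since $1/N_{s,j}$ decreases to zero, summation by parts shows that the $\phi$ terms have a convergent sum bounded by $C$. ∎

Next let $R_t=\sqrt{N_t}$, and define the vector field
$$F(R)_j=\tfrac12R_j\,g_j(R^2/|R|^2).$$
It is smooth away from the origin and homogeneous of degree one, hence globally Lipschitz. Let $\Psi$ be its flow at time $\log2$. This map is also homogeneous of degree one.

**Lemma B.2.** *For every prompt of length $L$, we have $\mathbb E_X|R_{2L}-\Psi(R_L)|\le C$.*

**Proof.** Fix $j$ and let $\beta_s=\sqrt{N_{s,j}+1}-\sqrt{N_{s,j}}$, so that $R_{s+1,j}-R_{s,j}=\beta_s\mathbf 1(x_{s+1}=j)$. Multiply coordinate $j$ of (6) by $\beta_s$ and sum over $L\le s<t$, where $t\le2L$.

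- The drift is $\beta_sN_{s,j}g_j(m_s)/s=F(R_s)_j/s+O(1/s)$.
- The martingale increments have conditional variance at most $C\beta_s^2m_{s,j}\le C/s$.
- The $\phi$ terms sum to $O(1)$, because $\beta_s\le1$ is nonincreasing.

By Doob's inequality,
$$R_t=R_L+\sum_{s=L}^{t-1}\frac{F(R_s)}s+E_t,\qquad\mathbb E\max_{L\le t\le2L}|E_t|\le C.$$
The flow started from $R_L$, evaluated at time $\log(t/L)$, satisfies the same relation with a deterministic $O(1)$ error. The discrete Grönwall inequality completes the proof. ∎

For $\theta>1$ and $M>0$, call a sequence *regular* if
$$|R_{2^{k+1}L}-\Psi(R_{2^kL})|\le M\theta^k\quad\text{for all }k\ge0.$$
Applying Lemma B.2 conditionally at each time $2^kL$, together with Markov's inequality, gives
$$\mathbb P_X(\text{regular})\ge1-C_\theta/M. \tag{8}$$

A *tail event* is a Borel set of sequences that is invariant under changes of finitely many tokens.

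**Lemma B.3.**

*(a) If the head forgets, each tail event has probability $0$ for all prompts or probability $1$ for all prompts.*

*(b) Let $\mathcal A,\mathcal A'$ be Borel sets such that $\sup_t|R_t-R'_t|=\infty$ for every $x\in\mathcal A$ and $x'\in\mathcal A'$. Then $\mathrm{mem}(X,X')\ge\mathbb P_X(\mathcal A)+\mathbb P_{X'}(\mathcal A')-1$.*

**Proof.** (a) For a tail event $E$, forgetting implies that $\mathbb P_X(E)$ depends only on the length of $X$. Thus $\mathbb P_X(E\mid x_1,\dots,x_t)=\mathbb P_{(x_1,\dots,x_t)}(E)$ is deterministic, and so equals $\mathbb P_X(E)$. The value is therefore the same for all lengths. It is $0$ or $1$ by Lévy's zero–one law.

(b) The finite modifications of elements of $\mathcal A$ form a tail event containing $\mathcal A$. It is disjoint from $\mathcal A'$, because a finite modification changes $R_t$ by a bounded amount. ∎

### B.2 Proof of Theorem 4.3: Necessity

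Suppose the head forgets. By Assumption 4.2 and Lemma B.3(a), $m_t$ converges almost surely to one deterministic equilibrium $v$, from every prompt. This is condition 1. Assume that condition 2 or 3 fails.

**Step 1: An expanding direction.** The ray through $\sqrt v$ is invariant under the flow, and $DF$ is constant on it. Hence $T:=D\Psi(\sqrt v)=2^{DF(\sqrt v)}$.

If $v_j=0$, then $DF(\sqrt v)e_j=\frac12g_j(v)e_j$, where $g_j(v)>0$ and $e_j\perp\sqrt v$.

If $v$ is positive, write $F(R)_j=|R|^2\pi_j(R^2/|R|^2)/(2R_j)$ and $D=2\,\mathrm{diag}(\sqrt v)$. Differentiation gives
$$D\,\big(DF(\sqrt v)u\big)=(J+\tfrac12I)\,Du\qquad\text{for }u\perp\sqrt v.$$
Here $J+\frac12I$ has an eigenvalue with positive real part.

Split $\mathbb R^K=E^+\oplus E^-$ according to the eigenvalues of $T$ of modulus $>1$ and $\le1$. In both cases, $E^+$ contains a nonzero vector $u\perp\sqrt v$.

**Step 2: Constants.** Choose $\theta>1$, $\eta>0$ and an adapted norm $\|w\|=\max(\|w^+\|,\|w^-\|)\le|w|$ such that
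$$\|Tw^+\|\ge(\theta+2\eta)\|w^+\|,\qquad\|Tw^-\|\le(\theta-2\eta)\|w^-\|.$$
By homogeneity of $\Psi$ and continuity of $D\Psi$, there is $\delta>0$ such that
$$\|\Psi(R')-\Psi(R)-T(R'-R)\|\le\eta\|R'-R\| \tag{9}$$
whenever $R=\sqrt{tm}$ and $R'=\sqrt{tm'}$, with $m,m'$ within $2\delta$ of $v$. Choose $M$ so that the bound (8) is at least $0.9$. Rescale $u$ so that $\|u\|>2M/\eta$.

**Step 3: Two prompts.** Almost surely $m_t\to v$ and all counts diverge. Taking typical prefixes, we obtain prompts $X$ of lengths $L\to\infty$, with counts $n$, such that
$$n/L\to v,\qquad\min_jn_j\to\infty,\qquad\mathbb P_X\big(|m_t-v|\le\delta\text{ for all }t\ge L\big)\to1.$$
Fix $i$ with $v_i>0$. Put $n'_j=n_j+\lfloor2u_j\sqrt{n_j}\rfloor$ for $j\ne i$, and choose $n'_i$ to keep the total equal to $L$. Since $u\perp\sqrt v$, we get $n'_i=n_i+(2u_i+o(1))\sqrt{n_i}$. Thus $\sqrt{n'}-\sqrt n\to u$.

Let $X'$ have counts $n'$ and the same last token as $X$. By (3), $\mathrm{KL}(\mu_{X'}\|\mu_X)$ stays bounded. Every event $E$ satisfies
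$$\mu_{X'}(E)\log\frac1{\mu_X(E)}\le\mathrm{KL}(\mu_{X'}\|\mu_X)+\log2,$$
so events of vanishing probability under $\mu_X$ also have vanishing probability under $\mu_{X'}$. Along a common response, the two frequency vectors differ by $O(L^{-1/2})$. Hence
$$\mathbb P_{X'}\big(|m_t-v|\le2\delta\text{ for all }t\ge L\big)\to1.$$

**Step 4: Separation.** Let $\mathcal A$ and $\mathcal A'$ be the regular continuations of $X$ and $X'$ whose frequencies stay within $2\delta$ of $v$ from time $L$ on. For large $L$, both sets have probability at least $0.8$.

Take one sequence from each, and let $w_k=R'_{2^kL}-R_{2^kL}$. We claim that
$$\|w_k\|=\|w_k^+\|\ge2M\theta^k/\eta\quad\text{for all }k\ge0.$$
This holds for $k=0$ when $L$ is large, because $w_0\to u$. If it holds for $k$, then regularity and (9) give $\|w_{k+1}-Tw_k\|\le2\eta\|w_k\|$. Therefore $\|w_{k+1}^+\|\ge\theta\|w_k\|\ge\|w_{k+1}^-\|$, which proves the claim.

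Lemma B.3(b) now gives $\mathrm{mem}(X,X')\ge0.6$, a contradiction. ∎

### B.3 Proof of Theorem 4.3: Sufficiency

**Lemma B.4.** *Let $B$ be an operator on $\mathcal T$ whose eigenvalues have nonpositive real parts. For every $\ell\ge1$ and $y\in\mathcal T$, there is $f:[0,\ell]\to\mathcal T$ with*
$$\int_0^\ell e^{-rB}f(r)\,dr=y,\qquad\int_0^\ell|f|^2+\sup|f|^2\le C_B\,|y|^2/\ell.$$

**Proof.** Let $w$ be a unit vector. In a Jordan basis of $B^\top$, some coordinate of $e^{-rB^\top}w$ equals $e^{-\lambda r}q(r)$, where $\operatorname{Re}\lambda\le0$ and $q$ is a polynomial of degree less than $K$ with $|q(0)|\ge c$. Rescaling and equivalence of norms on polynomials give $\int_0^\ell|q|^2\ge c\ell|q(0)|^2$. Hence
$$\mathcal W:=\int_0^\ell e^{-rB}e^{-rB^\top}dr\succeq c\ell I.$$
Take $f(r)=e^{-rB^\top}\mathcal W^{-1}y$. It satisfies the constraint, and $\int|f|^2=y^\top\mathcal W^{-1}y$. Finally, $|f|$ changes by a bounded factor on unit intervals, so $\sup|f|^2\le C\int|f|^2$. ∎

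Assume conditions 1–3, and fix prompts $X,X'$ of equal length. Set $B=J+\frac12I$, $\varepsilon=1/(20K)$ and $Y_t=N_t-tv+\phi_t\in\mathcal T$. By (6), every token sequence satisfies
$$Y_{t+1}=\Big(I+\frac{I+J}t\Big)Y_t+\xi_{t+1}+O\big(t^{-1}+|m_t-v|^2\big). \tag{10}$$

**Step 1: A rate.** Call time $t$ *good* for a sequence if $|m_t-v|\le t^{-1/2+\varepsilon}$. We show that, almost surely, all large times are good.

By Azuma's inequality and Borel–Cantelli, $S_t=\sum_{L<s\le t}\xi_s$ is almost surely $O(t^{(1+\varepsilon)/2})$. By condition 3, there is an inner product on $\mathcal T$ with $\langle w,(I+J)w\rangle\le(\frac12+\frac\varepsilon8)\|w\|^2$. By condition 1, $|m_t-v|^2=o(1)(|Y_t|+1)/t$. So for large $t$, (10) gives
$$\|Y_{t+1}-S_{t+1}\|\le\Big(1+\frac{1/2+\varepsilon/4}t\Big)\|Y_t-S_t\|+O(t^{(-1+\varepsilon)/2}).$$
Iterating yields $Y_t=O(t^{(1+\varepsilon)/2})$, as required.

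**Step 2: Linearization.** Let $t_0\to\infty$, and set
$$t_1=\lceil t_0\exp(t_0^{3\varepsilon})\rceil,\qquad\ell=\log(t_1/t_0),\qquad\Lambda_t=t^{-1/2}(t_1/t)^B.$$
For $t_0\le t\le t_1$ we have $\|\Lambda_t\|\le C\ell^Kt^{-1/2}$, where $\ell^K=O(t_0^{3/20})$. Also, $\Lambda_{t+1}(I+(I+J)/t)=\Lambda_t(I+O(t^{-2}))$. If all times in $[t_0,t_1]$ are good, (10) therefore gives
$$\frac{Y_{t_1}}{\sqrt{t_1}}=\Lambda_{t_0}Y_{t_0}+\sum_{t=t_0}^{t_1-1}\Lambda_{t+1}\xi_{t+1}+O\big(\ell^Kt_0^{-1/2+2\varepsilon}\big). \tag{11}$$
The error tends to zero, because $\varepsilon\le1/40$.

**Step 3: Steering.** Run the two sequences independently until time $t_0$, and mark the second by primes. If $t_0$ is not good for both, we make no modification.

Otherwise, $y=(Y_{t_0}-Y'_{t_0})/\sqrt{t_0}$ satisfies $|y|^2/\ell\le Ct_0^{-\varepsilon}$. Take $f$ from Lemma B.4, put $r_t=\log(t/t_0)$, and define
$$a_t=\sqrt{t+1}\int_{r_t}^{r_{t+1}}e^{(r_{t+1}-r)B}f(r)\,dr,\qquad t_0\le t<t_1.$$
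By the definition of $f$ and Cauchy–Schwarz,
$$\sum_t\Lambda_{t+1}a_t=\Lambda_{t_0}(Y_{t_0}-Y'_{t_0}),\qquad\sum_t|a_t|^2\le Ct_0^{-\varepsilon},\qquad|a_t|\le Ct^{-1/2}. \tag{12}$$

We modify the second sequence as follows. For $t_0\le t<t_1$, as long as all its times since $t_0$ have been good, add the zero-sum vector $(I-Q(m'_t)^\top)a_t$ to its next-token distribution. By the definition of $\phi$, the conditional mean of $\xi'_{t+1}$ becomes
$$\sum_{k\ge0}(Q(m'_t)^\top)^k\,(I-Q(m'_t)^\top)\,a_t=a_t.$$

By condition 2, all entries of $Q(m'_t)$ are bounded below at large good times. So the modified distribution is valid, and its KL divergence from the original is at most $C|a_t|^2$. Apply the chain rule and Pinsker's inequality conditionally on the two prefixes of length $t_0$. By (12), the modified sequence is within total variation $o(1)$ of $\mathbb P_{X'}$.

**Step 4: Coupling.** After $t_0$, couple the two next-token draws maximally at each step. Let $\sigma\ge t_0$ be the first time that is not good for one of the sequences. Steps 1 and 3 give $\mathbb P(\sigma\le t_1)\to0$.

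For $t<\sigma$, the two next-token laws are within $Ct^{-1/2+\varepsilon}$ of rows $x_t$ and $x'_t$ of $Q(v)$. Any two such rows share mass at least $c$. So $q_t=\mathbb P(x_t\ne x'_t,\ \sigma\ge t)$ satisfies $q_{t+1}\le(1-c)q_t+Ct^{-1/2+\varepsilon}$, and hence
$$q_t\le(1-c)^{t-t_0}+Ct^{-1/2+\varepsilon}.$$

The vectors $\zeta_{t+1}=(\xi'_{t+1}-a_t-\xi_{t+1})\mathbf 1(\sigma>t)$ are bounded martingale differences. They are $O(t^{-1/2+\varepsilon})$ when the sequences agree at times $t$ and $t+1$. Therefore
$$\mathbb E\Big|\sum_{t=t_0}^{t_1-1}\Lambda_{t+1}\zeta_{t+1}\Big|^2\le C\ell^{2K}\sum_{t=t_0}^{t_1-1}\frac{q_t+q_{t+1}+t^{-1+2\varepsilon}}t\le Ct_0^{3/10-1/2+\varepsilon}\to0.$$

Subtract the two copies of (11) and use (12). This shows that $(N'_{t_1}-N_{t_1})/\sqrt{t_1}\to0$ in probability. With probability tending to one, we also have $x_{t_1}=x'_{t_1}$, and all counts are at least $ct_1$.

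By (3) and Pinsker's inequality, the expected total variation between the two continuation laws after $t_1$ tends to zero. Together with Step 3, this gives $\mathrm{mem}(X,X')\le\mathrm{mem}_{t_1}(X,X')\to0$. ∎

### B.4 Proofs of Lemma 4.4 and Theorem 4.5

**Proof of Lemma 4.4.** Perturb $v$ in the direction $\dot m_j=v_jf_j$, where $f$ has mean zero under $v$. Then $\dot Q_{ij}=Q_{ij}(f_j-(Qf)_i)$. Write $\dot\pi_j=v_j\psi_j$. Differentiating $\pi_j=\sum_i\pi_iQ_{ij}$ gives
$$\psi=Q^*\psi+f-Q^*Qf,\qquad\text{that is,}\qquad(I-Q^*)(\psi-f)=Q^*(I-Q)f.$$
This is the stated formula. On mean-zero functions, $I-Q$ and $I-Q^*$ are invertible and adjoint, so their determinants cancel. The determinant of $Q^*$ there is $\det Q$, since the omitted eigenvalue is $1$. ∎

**Upper bound in Theorem 4.5.** By Theorem 4.3, all $K-1$ eigenvalues of $J$ have modulus at least $1/2$. Lemma 4.4 and Hadamard's inequality give
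$$4^{1-K}\le(\det Q)^2\le\prod_i\sum_jQ_{ij}^2.$$
Taking logarithms proves the entropy bound. ∎

For the examples, we need a way to verify condition 1.

**Lemma B.5.** *Let $v$ be a positive equilibrium with $\langle v,g(m)\rangle>1$ for all $m\in\Delta\setminus\{v\}$. Then $m_t\to v$ almost surely from every prompt.*

**Proof.** By Lemma B.1, the quantity
$$\mathrm{KL}(v\|m_t)+\sum_{s=L}^{t-1}\frac{\langle v,g(m_s)\rangle-1}s$$
converges almost surely. Both terms are nonnegative and the second is nondecreasing, so each converges. Convergence of the series forces $v$ to be a limit point of $m_t$. Hence $\mathrm{KL}(v\|m_t)\to0$. ∎

**Construction for Theorem 4.5.** We use a cyclic sentence with optional words. Take tokens $b_1,\dots,b_n$ with $n=\lceil K/2\rceil$ and cyclic indices, and optional tokens $o_k$ for $k\le\lfloor K/2\rfloor$. Fix $r>2$. Let $A$ have entries
$$A(b_{k-1},b_k)=1,\qquad A(b_{k-1},o_k)=r,\qquad A(o_k,b_k)=1,$$
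and zeros elsewhere. Let $p_{ij}\propto A_{ij}+\varepsilon$.

*The limit $\varepsilon=0$.* On $\Omega=\{m\in\Delta:m_{b_k}>0\text{ for all }k\}$, the chain is well defined and has one recurrent class. So $\pi$ and $g$ are smooth in $(m,\varepsilon)$ there, up to $\varepsilon=0$.

At $\varepsilon=0$, each lap visits every $b_k$. It visits $o_k$ with probability $\nu_k=ry_k/(ry_k+1)$, where $y_k=m_{o_k}/m_{b_k}$. Thus $\pi_{b_k}=1/W$ and $\pi_{o_k}=\nu_k/W$, with $W=n+\sum_k\nu_k$. There is an equilibrium $v_{b_k}=1/Z$, $v_{o_k}=(1-1/r)/Z$, where $Z$ normalizes.

The map $\pi$ factors through the ratios $y_k$ and sends them to $\nu_k$, with derivative $1/r$ at $v$. So the eigenvalues of $J$ lie in $\{-1,\,1/r-1\}$, and are below $-1/2$.

Put $\beta_k=Zm_{b_k}$, $\omega_k=Z(m_{o_k}+m_{b_k}/r)$ and $\gamma_k=1+(\beta_k-1)/r$. Let $\sum'$ denote a sum over the optional indices. Then
$$W\big(\langle v,g(m)\rangle-1\big)=\sum\Big(\frac1{\beta_k}-1\Big)+{\sum}'\Big(\frac{\gamma_k}{\omega_k}-1\Big).$$
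The constraint $\sum_jm_j=1$ reads $\sum(\beta_k-1)+\sum'(\omega_k-\gamma_k)=0$. Adding it, the right side becomes
$$\sum\frac{(\beta_k-1)^2}{\beta_k}+{\sum}'\Big[\frac{(\omega_k-\sqrt{\gamma_k})^2}{\omega_k}-(\sqrt{\gamma_k}-1)^2\Big]\ \ge\ \sum\frac{(\sqrt{\beta_k}-1)^2}{\beta_k}+{\sum}'\frac{(\omega_k-\sqrt{\gamma_k})^2}{\omega_k}.$$
The inequality holds because $\gamma_k$ lies between $1$ and $\beta_k$. Hence $\langle v,g\rangle>1$ on $\Omega\setminus\{v\}$, and its Hessian at $v$ is positive definite on $\mathcal T$.

*Small $\varepsilon>0$.* Since $J$ is invertible, the implicit function theorem gives equilibria $v^\varepsilon\to v$. They satisfy conditions 2 and 3 by continuity. Differentiating $\langle m,g^\varepsilon(m)\rangle=1$ shows that $\langle v^\varepsilon,g^\varepsilon\rangle$ has a critical point at $v^\varepsilon$, with value $1$. For small $\varepsilon$, this function is strictly convex on a fixed neighborhood of $v$.

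Suppose the hypothesis of Lemma B.5 fails along a sequence $\varepsilon\to0$, at points $m^\varepsilon\ne v^\varepsilon$ that converge to $m^0$. Then $g^\varepsilon(m^\varepsilon)$ is bounded. At $m^\varepsilon$, the stationary probability of a step with $A_{ij}=0$ is at most
$$\varepsilon\sum_i\frac{\pi_i}{(Am^\varepsilon)_i+\varepsilon}\le\varepsilon\sum_jg^\varepsilon_j(m^\varepsilon)\to0.$$
So every limit of the stationary flows is a circulation on the graph of $A$. Each simple cycle of this graph contains all the $b_k$, which gives $\liminf\pi_{b_k}\ge1/K$. By (2), $m^0\in\Omega$. Continuity then forces $m^0=v$, and this contradicts strict convexity near $v$.

Thus, for small $\varepsilon$, Lemma B.5 and Theorem 4.3 show that the head forgets. As $\varepsilon\to0$, the limiting matrix has $\lfloor K/2\rfloor$ rows with nonzero entries $(1/r,\,1-1/r)$, and its other rows are deterministic. Letting $r\downarrow2$ gives $\bar H\to\lfloor K/2\rfloor/K$. ∎

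### B.5 Proof of Corollary 4.6

Part (a) is immediate from Theorem 4.3.

(b) Rescale the rows of $P$ to obtain a symmetric matrix $A$. This does not change $Q(m)$, which is reversible with $\pi_i(m)\propto m_i(Am)_i$. An equilibrium with support $S$ is therefore proportional to $A_{SS}^{-1}\mathbf 1$ on $S$, so there are finitely many equilibria.

For a symmetric positive $A$ and one initial copy of each token, the distance from $m_t$ to the set of equilibria tends to zero almost surely (Pemantle, 1992, Theorem 1.1). Since $m_{t+1}-m_t\to0$, the frequencies converge, and Assumption 4.2 holds.

If the head forgot, Lemma 4.4 with $Q^*=Q$ would give $\operatorname{tr}J=\operatorname{tr}Q-1>-1$. But condition 3 requires $\operatorname{tr}J\le-(K-1)/2\le-1$.

(c) If $rs=1$, then $\det P=0$ and Proposition 4.7(a) applies. Otherwise Assumption 4.2 holds as in (b), because every two-state chain is reversible.

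At a positive equilibrium, $v_1Q_{12}=v_2Q_{21}$ gives $Q_{21}=rQ_{11}$ and $Q_{12}=sQ_{22}$. Hence
$$Q_{11}=\frac{s-1}{rs-1},\qquad Q_{22}=\frac{r-1}{rs-1},\qquad J=\det Q=-\frac{(r-1)(s-1)}{rs-1}.$$
Conditions 2 and 3 therefore require $r,s>1$ and $2(r-1)(s-1)\ge rs-1$. This is equivalent to the stated condition.

Conversely, let $r,s>1$. The function $g_1-g_2$ equals $s-1>0$ at $e_2$ and $1-r<0$ at $e_1$. Its zeros are the positive equilibria, and the formulas above show that there is only one, $v$. Thus
$$\langle v,g(m)\rangle-1=(v_1-m_1)\big(g_1(m)-g_2(m)\big)>0\qquad\text{for }m\ne v.$$
Lemma B.5 gives condition 1, and Theorem 4.3 completes the proof. ∎

### B.6 Proof of Proposition 4.7

(a) Let $Pw=0$ with $w\ne0$. Then $\langle w,g(m)\rangle=0$ for all $m$, by (2). By Lemma B.1, $\sum_jw_j\log N_{t,j}$ converges almost surely. The limit is a tail variable, and its $L^1$ distance from $\sum_jw_j\log N(X)_j$ is bounded uniformly in $X$. This last quantity is unbounded over prompts. So the limit cannot be the same constant for all prompts, and Lemma B.3(a) shows that the head does not forget.

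(b) Put $a_{ij}=p_{ij}/(Pm)_i\in[\frac56,\frac65]$. Along a direction $\dot m\in\mathcal T$, we have $|(P\dot m)_i|\le\frac1{10}(Pm)_i\|\dot m\|_1$, so $|\dot a_{ij}|\le\frac3{25}\|\dot m\|_1$. Differentiating (2) and using $\dot\pi\in\mathcal T$ gives
$$\|\dot g\|_\infty\le\tfrac{11}{60}\|\dot\pi\|_1+\tfrac3{25}\|\dot m\|_1,\qquad\|\dot\pi\|_1\le\tfrac65\|\dot m\|_1+\|\dot g\|_\infty.$$
Hence $\|\dot g\|_\infty\le\frac{102}{245}\|\dot m\|_1$.

Moving a unit vector $R$ in direction $u$ moves $m=R^2/|R|^2$ at speed $\|\dot m\|_1\le2|u|$. Therefore
$$\langle u,DF(R)u\rangle=\tfrac12\sum_j\big(g_ju_j^2+u_jR_j\dot g_j\big)\ge\tfrac12\Big(\frac56-\frac{204}{245}\Big)|u|^2=\frac{|u|^2}{2940}.$$
By homogeneity, this holds for every $R\ne0$. The positive orthant is convex and invariant under the flow. So $|\Psi(R)-\Psi(R')|\ge\theta_1|R-R'|$ on it, with $\theta_1=2^{1/2940}$.

Fix $\theta\in(1,\theta_1)$ and take $M=(\theta_1-\theta)\,d(X,X')/2$. By induction, any two regular continuations of $X$ and $X'$ satisfy $|R_{2^kL}-R'_{2^kL}|\ge d(X,X')\,\theta^k$. Now apply (8) and Lemma B.3(b). ∎

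## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

Let $\tilde N$ initially count the tokens at positions $s_0,\dots,L$, and start from $Z\sim\Gamma_{\tilde N}$. At time $t$, apply Lemma A.1 with
$$\beta_k=b_t(k)\kappa_t(s_0),\qquad\lambda_k=b_t(k)\Big(\sum_{s\le t}\kappa_t(s)\mathbf 1(x_s=k)-\kappa_t(s_0)\tilde N_k\Big).$$
Emit the index of the first clock to ring, and replace $Z$ by $Z'$. Add the emitted token to $\tilde N$ only if a main clock rang.

Every occurrence counted by $\tilde N$ lies at a position $s\ge s_0$, so $\lambda_k\ge0$ by monotonicity. By induction, $Z\sim\Gamma_{\tilde N}$ given which clocks have rung so far. The emitted tokens therefore follow (4).

The contribution of position $s_0$ cancels in $\lambda_k$. So the algorithm is the same for $X$ and $X'$, except for the initial law of $Z$. The initial shapes differ only in coordinates $i$ and $j$, where they are $(n_i+1,n_j)$ and $(n_i,n_j+1)$. The Gamma bound from Appendix A.1 gives the result. ∎

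### C.2 Proof of Theorem 5.2

We use the Kabanov–Liptser–Shiryaev criterion (Shiryaev, 1996, Chapter VII, §6). Consider two laws on token sequences with positive next-token probabilities, and let $h_t$ be the Hellinger distance between their next-token distributions. The laws are mutually singular if and only if $\sum_th_t^2=\infty$ almost surely under the first law.

There are finitely many prompts of length $L$, so recoverability is equivalent to pairwise singularity of their response laws. In this proof, implicit constants may depend on the prompts and on $\kappa$.

Let $M_t=\sum_{s\le t}\kappa_se_{x_s}$ and $A_t=\sum_{s\le t}\kappa_s$. For $X\ne X'$, the vector $\delta=M'_L-M_L$ sums to zero. It is nonzero because the subset sums are distinct. Along a common response, $M'_t=M_t+\delta$, so (5) gives
$$h_t^2\asymp\sum_j\frac{\delta_j^2}{A_tM_{t,j}}\qquad\text{for }t>L. \tag{13}$$
If $\alpha\ge1/2$, then $M_{t,j}\le A_t=O(\sqrt t)$, and the series diverges. This proves the first claim.

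Since $p_2/(p_1+p_2)\le1/2$, it remains to treat $\alpha<1/2$ with identical rows. Set $u_{t+1}=\kappa_{t+1}\mathbf 1(x_{t+1}=j)/M_{t,j}$. The weights are bounded, so $u_{t+1}^2\le C(1/M_{t,j}-1/M_{t+1,j})$. Thus $\sum_tu_t^2$ is bounded by a constant, and the martingale obtained by centering $\sum_t u_t$ converges.

Since $\log M_{t+1,j}-\log M_{t,j}=\log(1+u_{t+1})$, we obtain, almost surely,
$$\log M_{t,j}=p_j\sum_{s=L}^{t-1}\frac{\kappa_{s+1}}{\sum_kp_kM_{s,k}}+O(1).$$
The sum does not depend on $j$, and $A_t=\sum_jM_{t,j}$. Hence $M_{t,j}\asymp A_t^{p_j/p_1}$, with random constants. As $A_t\asymp t^{1-\alpha}$,
$$\sum_t\frac1{A_tM_{t,j}}=\infty\iff(1-\alpha)\Big(1+\frac{p_j}{p_1}\Big)\le1\iff\alpha\ge\frac{p_j}{p_1+p_j}.$$

If $\alpha\ge p_2/(p_1+p_2)$, this series diverges for every $j\ge2$. Every nonzero zero-sum vector $\delta$ has a nonzero coordinate $j\ge2$. By (13), all pairs of prompts give singular laws.

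If $\alpha<p_2/(p_1+p_2)$, the series converges for $j=1$ and $j=2$. Exchanging an occurrence of token $1$ with an occurrence of token $2$ then gives two prompts whose response laws are not singular. ∎
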